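# Sample Average Approximation with Dependent Data: Sharp Out-of-Sample Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample average approximation (SAA) returns a decision together with an estimate of its cost. We determine how optimistic that estimate can be when the $K$ samples form one dependent trajectory. The loss is convex, bounded by $L$ and $G$-Lipschitz on a set of diameter $r$ in $\mathbb R^d$. Dependence is measured by the weak $\phi$-mixing coefficients used by Wang et al. (2022). Let $\kappa=\max\{1,Gr/L\}$. Over all processes with $1+\frac12\sum_l\phi(l)\le\tau$, and for $d\ge3$ and $\beta\le1/8$, the smallest valid $1-\beta$ confidence radius is, up to universal constants,

$$L\min\left\{1,\ \sqrt{\frac{\tau\,(\min\{d,\kappa^2\}+\log(1/\beta))}{K}}+\frac{\tau\, d\log(e\kappa)}{K}\right\}.$$

This follows from a bound that requires neither summable coefficients nor stationarity. When $\kappa=O(1)$, that bound is optimal for every individual sequence of coefficients. It shows that dimension and confidence respond differently to dependence. If $\phi(l)\asymp l^{-a}$, the dimension term keeps its i.i.d. order exactly when $a>1$, and the confidence term does so exactly when $a>1/2$.

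## Introduction

Many tasks in learning and decision making ask for the minimizer of an expected loss under a distribution that is known only through data. SAA minimizes the average loss over the data instead. An out-of-sample guarantee says how much must be added to the SAA optimal value to obtain an upper confidence bound on the true cost of the SAA solution. When the data come from a single trajectory, the usual route to such a guarantee is wasteful in two ways.

- It proves uniform convergence over the feasible set. This costs order $\sqrt{d/K}$ even for independent samples, although convexity permits less.
- It separates the samples by a lag at which they are nearly independent. This costs logarithmic factors under geometric mixing and powers of $K$ under polynomial mixing.

We remove both losses for the problem

$$J^*=\min_{x\in\mathbb X}\big\{F(x)=\mathbb E^{\mathbb P}[\ell(x;\xi)]\big\},\tag{1}$$

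where $\mathbb X\subset\mathbb R^d$ and $\ell(\cdot;\xi)$ are convex, and $\mathbb P$ is a distribution on a sample space $\Xi$. We write $x^*$ for a minimizer.

Our starting point is Theorem 1 of Wang et al. (2022). For losses bounded by $L$ and summable mixing coefficients, it states a radius of order $L\sqrt{\log(2/\beta)}/K$, with a constant depending only on the coefficients. That statement needs correction. Theorem 2 below shows that the radius cannot be of smaller order than $K^{-1/2}$. It also shows that no radius tending to zero can be independent of the dimension and the Lipschitz constant. The latter obstruction goes back to Feldman (2016). We therefore add a Lipschitz hypothesis and determine its price.

Other work on dependent data largely concerns different questions. Agarwal and Duchi (2013) and Ma et al. (2022) use the same mixing coefficients to analyze online algorithms. Ziemann et al. (2024) obtain sharp leading terms for the square loss under $\beta$-mixing. Abélès, Clerico, and Neu (2024) treat general learning rules by a form of the blocking method of Yu (1994). Their rate is $K^{-a/(2a+1)}$ for coefficients of order $l^{-a}$.

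The closest result is that of Carmon, Livni, and Yehudayoff (2024) for i.i.d. samples. On a Euclidean ball, they prove that every SAA solution has excess cost $O(\epsilon)$ once $K$ is at least of order

$$\frac{Ld}{\epsilon}\log\frac{Gr}{\epsilon}+\frac{G^2r^2+L^2\log(1/\beta)}{\epsilon^2}.$$

We adopt their idea of splitting the loss into a simple minorant and a nonnegative remainder. Their estimates of both parts use independence. The condition considered here constrains only one future sample at a time, so symmetrization and coupling with independent blocks are unavailable.

Our contributions are the following.

- **Finite sample guarantees.** We bound the out-of-sample cost of all exact and approximate SAA solutions under arbitrary mixing coefficients.
- **Optimality.** Under the summability assumption of Wang et al., the bound is sharp simultaneously in sample size, dimension, confidence, Lipschitz constant, and the sum of the coefficients. For $\kappa=O(1)$ it is sharp for each coefficient sequence, summable or not.
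- **Two thresholds.** Under polynomial mixing, the dimension term changes order at exponent $1$ and the confidence term at exponent $1/2$.

## SAA with Dependent Data

Given $\xi_1,\dots,\xi_K$, let $\widehat{\mathbb P}=K^{-1}\sum_k\delta_{\xi_k}$. The SAA problem is

$$\widehat J_K^*=\min_{x\in\mathbb X}\Big\{\widehat F(x)=\frac1K\sum_{k=1}^K\ell(x;\xi_k)\Big\}.\tag{2}$$

A point $x\in\mathbb X$ is a *$\delta$-solution* if $\widehat F(x)\le\widehat J_K^*+\delta$. This covers the output of any numerical method run to accuracy $\delta$. Two sampling schemes will serve as examples.

**Markov sampling.** The samples are the states visited by a uniformly ergodic chain with invariant law $\mathbb P$, started at an arbitrary $\xi_0$. No samples are discarded.

**Random windows.** Let $(\eta_k)_{k\in\mathbb Z}$ be i.i.d. innovations, and let $(N_k)$ be i.i.d. positive integers independent of them. The $k$-th sample is the word

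$$\xi_k=(\eta_k,\eta_{k-1},\dots,\eta_{k-N_k+1}).\tag{3}$$

This process is stationary. Replace the innovations up to time $k$ in $\xi_{k+l}$ by fresh copies. The resulting word has the stationary law and is independent of $\xi_1,\dots,\xi_k$. It equals $\xi_{k+l}$ unless $N_{k+l}>l$, an event that is also independent of those samples. Such processes give two of our three lower bounds.

## Statistical Guarantees

### Preliminaries

Let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$, with $\mathcal F_0$ trivial. We use $\Pr$ for probability over the trajectory. The letters $c,C$ denote positive universal constants, which may change between occurrences.

**Definition 1.** For $l\ge1$, let

$$\phi(l)=\sup_{k\ge0}\ \sup_{H\in\mathcal F_k,\ \Pr(H)>0}2\,d_{\rm TV}\big(\Pr(\xi_{k+l}\in\cdot\mid H),\mathbb P\big).$$

A sequence $1=q_0\ge q_1\ge\dots\ge0$ is a *mixing profile* of the process if $\phi(l)\le2q_l$ for all $l\ge1$.

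Since $\phi$ is nonincreasing, $q_l=\phi(l)/2$ is always a profile. By the coupling above, process (3) has profile $q_l=\Pr(N_1>l)$.

**Definition 2.** Given a profile, let $N\in\{1,2,\dots,\infty\}$ be a random variable with $\Pr(N>l)=q_l$. For $s>0$, put

$$A(s)=\mathbb E\min\{1,sN\},\qquad B(s)=\mathbb E\min\{1,\sqrt{sN}\},$$

$$B_*(s)=\max_{m\ge1}\,q_{m-1}\min\{1,\sqrt{sm}\}.$$

For an integer $m\ge1$, the first two are explicit sums:

$$A(1/m)=\frac1m\sum_{l=0}^{m-1}q_l,\qquad B(1/m)=\frac1{\sqrt m}\sum_{l=0}^{m-1}q_l\big(\sqrt{l+1}-\sqrt l\big).$$

The functions $A$ and $B$ are nondecreasing and subadditive, with $A\le B$ and $B_*\le B$. For $\lambda\ge1$ we have $A(\lambda s)\le\lambda A(s)$ and $B(\lambda s)\le\sqrt\lambda B(s)$.

Wang et al. take the supremum in Definition 1 over $k\ge1$ only. Replacing $N$ by $N+1$ covers that convention and at most doubles $A$ and $B$.

### Assumptions and Main Results

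**Assumption 1.** The samples have mixing profile $(q_l)$.

**Assumption 2.** The set $\mathbb X$ is compact and convex, with Euclidean diameter at most $r$. The loss is measurable in $\xi$, convex and $G$-Lipschitz in $x$, and satisfies $|\ell|\le L$.

Throughout, we write

$$\kappa=\max\{1,Gr/L\},\qquad d_1=d\log(e\kappa),\qquad d_2=\min\{d,\kappa^2\},\qquad u=\log(8/\beta),$$

and

$$\varepsilon_K(\beta)=A\Big(\frac{d_1}{K}\Big)+B\Big(\frac{d_2+u}{K}\Big).\tag{4}$$

**Theorem 1 (Out-of-sample guarantees).** *Suppose Assumptions 1 and 2 hold, and fix $\beta\in(0,1)$ and $\delta\ge0$. With probability at least $1-\beta$, every $\delta$-solution $x$ satisfies*

$$F(x)\le\min\{\widehat J_K^*,J^*\}+C\big(L\varepsilon_K(\beta)+\delta\big),$$

*and $|\widehat J_K^*-J^*|\le C(L\varepsilon_K(\beta)+\delta)$.*

The radius (4) has a simple reading. One takes the radius for $K/N$ independent samples and averages it over the random memory length $N$. The next theorem gives the corresponding lower bound.

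**Theorem 2 (Lower bound).** *Fix any profile, $K\ge1$, $d\ge3$, $\beta\in(0,1/8]$, and $L,G,r>0$ with $Gr\ge L$. There is an instance satisfying Assumptions 1 and 2 such that, with probability greater than $\beta$, every exact solution $\widehat x$ of (2) satisfies*

$$F(\widehat x)-\widehat J_K^*\ge cL\Big[A\Big(\frac{d_1}K\Big)+B\Big(\frac uK\Big)+B_*\Big(\frac{d_2}K\Big)\Big].$$

The two theorems match for every profile when $d_2=O(u)$. This includes the usual normalization $L\asymp Gr$. They also match for every $\kappa$ whenever $B_*\asymp B$.

In the remaining cases, they differ by at most a logarithm in the $d_2$ term. Indeed, for $s\le1$,

$$B(s)=\int_0^1\Pr(\sqrt{sN}>t)\,dt\le\sqrt s+\int_{\sqrt s}^1\frac{B_*(s)}t\,dt\le\Big(1+\tfrac12\log\tfrac1s\Big)B_*(s).$$

If only the sum of the coefficients is prescribed, as in Wang et al., there is no gap.

**Corollary 1 (Summable mixing).** *Let $\tau\ge1$, and take the other parameters as in Theorem 2. Consider all instances satisfying Assumption 2 and $1+\frac12\sum_{l\ge1}\phi(l)\le\tau$. The smallest $\varepsilon^*$ for which $\Pr\{F(\widehat x)\le\widehat J_K^*+\varepsilon^*\}\ge1-\beta$ holds on all of them satisfies*

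$$\varepsilon^*\asymp L\min\left\{1,\ \sqrt{\frac{\tau(d_2+u)}K}+\frac{\tau d_1}K\right\}.\tag{5}$$

*The constants are universal and do not depend on how ties in (2) are broken. The upper bound holds for all $d$, $G$ and $\beta$.*

Even at $\tau=1$, Theorem 1 sharpens the sample size of Carmon, Livni, and Yehudayoff. It replaces $\log(Gr/\epsilon)$ by $\log(e\kappa)$, and $G^2r^2$ by $L^2\min\{d,\kappa^2\}$. It also gives consistency without summability.

**Corollary 2 (Asymptotic consistency).** *Suppose Assumption 2 holds and $\phi(l)\to0$. Then almost surely $\widehat J_K^*\to J^*$, and the distance from any sequence of SAA solutions to $\operatorname{argmin}F$ tends to zero.*

All proofs are in the Appendix.

## Application

**Markov chains.** Suppose the chain is within total variation distance $1/4$ of $\mathbb P$ after $t_{\rm mix}$ steps, from every state. Then $q_l=2^{-\lfloor l/t_{\rm mix}\rfloor}$ is a profile. The upper bound (5) holds with $\tau=2t_{\rm mix}$, without burn-in and without a factor $\log K$.

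**Steep losses.** Consider $\ell(x;\xi)=-\log\langle x,\xi\rangle$ on the simplex, with $\xi\in[\rho,1]^d$ and $\rho\le1/e$. Here $L=\log(1/\rho)$, while $G$ can be of order $\sqrt d/\rho$. The radius is nevertheless at most

$$C\log(1/\rho)\Big[\sqrt{\tau(d+u)/K}+\tau d\log(ed/\rho)/K\Big].$$

**Polynomial mixing.** Let $q_l=(l+1)^{-a}$ and $L=Gr=1$, and fix $\beta\le1/8$. For $d\ge3$, Theorems 1 and 2 give the number of samples necessary and sufficient for a small radius $\epsilon$. The entries follow from the sums after Definition 2, with constants depending on $a$ and $\beta$.

| Exponent | Sample size |
|---|---|
| $a>1$ | $d\epsilon^{-1}+\epsilon^{-2}$ |
| $a=1$ | $d\epsilon^{-1}\log(1/\epsilon)+\epsilon^{-2}$ |
| $1/2<a<1$ | $d\epsilon^{-1/a}+\epsilon^{-2}$ |
| $a=1/2$ | $(d+\log^2(1/\epsilon))\,\epsilon^{-2}$ |
| $0<a<1/2$ | $d\epsilon^{-1/a}$ |

For comparison, blocking at lag $\epsilon^{-1/a}$ followed by a covering argument asks for $d\epsilon^{-2-1/a}$ samples, up to logarithms.

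## Conclusion

We have identified the optimal order of the out-of-sample radius of SAA under summable weak $\phi$-mixing, and under every mixing profile when $L\asymp Gr$. One question remains for large $\kappa$: the $d_2$ term lies between $B_*$ and $B$, which differ logarithmically for profiles such as $q_l\asymp l^{-1/2}$. Our lower bounds concern Definition 1. Stronger mixing conditions, which constrain the whole future, may allow smaller radii.

## Appendix: Proofs

By rescaling, take $L=r=1$, so that $\ell$ is $\kappa$-Lipschitz. Note that $u\ge2$. Write $\mathbb Ph=\int h\,d\mathbb P$, $\nu=\widehat{\mathbb P}-\mathbb P$, and $\mathbb E_k=\mathbb E[\cdot\mid\mathcal F_k]$. The notation $\|\cdot\|_p$ refers to the $L^p(\Pr)$ norm. Let

$$Q(m)=\sum_{l=0}^{m-1}q_l=\mathbb E\min\{N,m\}=mA(1/m).$$

Definition 1 implies that every measurable $h:\Xi\to[0,1]$ satisfies

$$|\mathbb E_kh(\xi_{k+l})-\mathbb Ph|\le q_l\quad\text{almost surely}.\tag{6}$$

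### Concentration

The first lemma adapts the dyadic martingale decomposition of Peligrad, Utev, and Wu (2007), stopped at scale $K/p$.

**Lemma 1.** *If $|h|\le b$ and $p\ge2$, then $\|\nu h\|_p\le CbB(p/K)$. Consequently, for functions $h_1,\dots,h_n$ bounded by $b$,*

$$\big\|\max_i|\nu h_i|\big\|_u\le CbB\big((u+\log n)/K\big).\tag{7}$$

*Proof.* Take $b=1$. We may assume $p\le K$, since otherwise $B(p/K)=1$. Let $Y_k=h(\xi_k)-\mathbb Ph$. By (6),

$$|\mathbb E_k(Y_{k+1}+\dots+Y_{k+m})|\le2Q(m).\tag{8}$$

Choose $J$ with $2^J\le K/p<2^{J+1}$, and put $k_j=2^j\lfloor(k-1)/2^j\rfloor$. Telescoping gives

$$K\nu h=\sum_k(Y_k-\mathbb E_{k-1}Y_k)+\sum_{j=0}^{J-1}M_j+\sum_k\mathbb E_{k_J}Y_k,\qquad M_j=\sum_k(\mathbb E_{k_j}-\mathbb E_{k_{j+1}})Y_k.$$

By the Azuma–Hoeffding inequality, a martingale with $n$ increments bounded by $b'$ has $L^p$ norm at most $Cb'\sqrt{pn}$. The first sum therefore has norm at most $C\sqrt{pK}\le CKB(p/K)$.

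Group the terms of $M_j$ into consecutive blocks of length $2^{j+1}$. In the block starting after time $k$, the terms in the first half vanish. Those in the second half add up to $Z-\mathbb E_kZ$, where $Z$ is $\mathcal F_{k+2^j}$-measurable and $|Z|\le2Q(2^j)$ by (8). Thus $M_j$ is a martingale with at most $K/2^j$ nonzero increments, and

$$\|M_j\|_p\le C\sqrt{pK}\,2^{-j/2}Q(2^j).$$

Summing two geometric series gives $\sum_{j<J}2^{-j/2}\min\{N,2^j\}\le7\sqrt{\min\{N,K/p\}}$. Taking expectations, we obtain $\sum_{j<J}\|M_j\|_p\le CKB(p/K)$.

The last sum consists of at most $2K/2^J$ blocks, each bounded by $2Q(2^J)$. Its absolute value is at most $4KA(2^{-J})\le4KB(2p/K)$. This proves the first claim.

For (7), take $p=u+\log n$. The $L^p$ norm of the maximum is at most $n^{1/p}\le e$ times the largest individual $L^p$ norm. ∎

For one-sided multiplicative estimates, the smaller function $A$ can replace $B$.

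**Lemma 2.** *For measurable $H\subset\Xi$ and $v\ge1$, with probability at least $1-e^{-v}$,*

$$\mathbb P(H)\le16\,\widehat{\mathbb P}(H)+192A(v/K).$$

*Proof.* Let $\mu=\mathbb P(H)$. We may assume $\mu>192A(v/K)$, which forces $K>192v$. Put $m=\lfloor K/(48v)\rfloor\ge K/(96v)$. Then $Q(m)\le96mA(v/K)\le m\mu/2$.

Fix $k$, and let $I_i=\mathbf 1_H(\xi_{k+i})$ and $Z=\sum_{i=1}^mI_i$. By (6), $\mathbb E_kZ\ge m\mu/2$ and

$$\mathbb E_kZ^2\le2\sum_{i=1}^m\mathbb E_k\Big[I_i\,\mathbb E_{k+i}\sum_{j=i}^mI_j\Big]\le2\big(m\mu+Q(m)\big)\mathbb E_kZ\le3m\mu\,\mathbb E_kZ.$$

Take $\lambda=1/(3m\mu)$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$,

$$\mathbb E_ke^{-\lambda Z}\le1-\tfrac\lambda2\mathbb E_kZ\le e^{-1/12}.$$

Apply this successively to $\lfloor K/m\rfloor\ge K/(2m)$ disjoint blocks, and discard the remaining nonnegative terms. Markov's inequality gives

$$\Pr\{\widehat{\mathbb P}(H)\le\mu/16\}\le\exp\Big(\frac K{48m}-\frac K{24m}\Big)\le e^{-v}.\qquad∎$$

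**Lemma 3.** *Let $\mathbb X'\subset\mathbb X$, and let $D:\mathbb X'\times\Xi\to[0,b]$ be $b\kappa$-Lipschitz in $x$. With probability at least $1-e^{-u}$, all $x\in\mathbb X'$ satisfy*

$$\mathbb PD(x)\le64\,\widehat{\mathbb P}D(x)+CbA\big((u+d_1)/K\big).$$

*Proof.* Take $b=1$. We use a separate net for each level of $D$. For $j\ge1$, let $s_j=2^{-j}$, and let $\mathcal N_j$ be an $s_j/(4\kappa)$-net of $\mathbb X'$ of size at most $(1+2^{j+3}\kappa)^d$.

Apply Lemma 2 to each set $H_{j,y}=\{\xi:D(y;\xi)>3s_j/4\}$, $y\in\mathcal N_j$, with

$$v_j=u+j+\log|\mathcal N_j|\le5j(u+d_1).$$

The total failure probability is at most $e^{-u}$. If $y\in\mathcal N_j$ is nearest to $x$, then

$$\{D(x)>s_j\}\subset H_{j,y}\subset\{D(x)>s_j/2\}.$$

Hence, outside the failure event, for all $x$ and $j$,

$$\mathbb P\{D(x)>s_j\}\le16\,\widehat{\mathbb P}\{D(x)>s_j/2\}+CjA\big((u+d_1)/K\big).$$

Multiply by $s_j$ and sum over $j$. The claim follows because $\sum_jjs_j=2$ and, for $z\in[0,1]$,

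$$z\le\sum_js_j\mathbf 1\{z>s_j\},\qquad\sum_js_j\mathbf 1\{z>s_j/2\}\le4z.\qquad∎$$

### A Minorant That Converges Uniformly

**Lemma 4.** *For $t>0$, let $\mathbb X_t=\{x\in\mathbb X:F(x)\le J^*+t\}$. There is a function $\underline\ell$ on $\mathbb X_t\times\Xi$ with the following properties, where $C$ does not depend on $t$.*

1. *The difference $\ell-\underline\ell$ takes values in $[0,C]$ and is $C\kappa$-Lipschitz in $x$.*
2. *$\mathbb P\underline\ell(x)\ge J^*-t/128$ for all $x\in\mathbb X_t$.*
3. *$\big\|\sup_{x\in\mathbb X_t}|\nu\underline\ell(x)|\big\|_u\le CB((u+d_2)/K)$.*

*Proof.* **Case $\kappa^2\le d$.** We use a smooth version of the truncated tangent of Carmon, Livni, and Yehudayoff (2024).

Extend each loss to a convex $\kappa$-Lipschitz function on $\mathbb R^d$ by $x\mapsto\min_{y\in\mathbb X}\{\ell(y;\xi)+\kappa\|x-y\|\}$. For a finite, integrable convex integrand, every subgradient of the expectation is the mean of a measurable selection of subgradients (Bertsekas 1973). Optimality of $x^*$ thus gives $g(\xi)\in\partial\ell(x^*;\xi)$ with

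$$\|g\|\le\kappa,\qquad\langle\mathbb Pg,x-x^*\rangle\ge0\quad(x\in\mathbb X).$$

On any exceptional $\mathbb P$-null set, let $g$ be the subgradient of least norm.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Put $\psi(s)=\chi(s)(s+2)-2$. Then $s\le\psi(s)\le\max\{s,-2\}$ for $s\le2$. Define

$$\underline\ell(x;\xi)=\ell(x^*;\xi)+\psi\big(\langle g(\xi),x-x^*\rangle\big).$$

We have $\langle g,x-x^*\rangle\le\ell(x)-\ell(x^*)\in[-2,2]$, and $\psi$ is bounded and Lipschitz. Properties 1 and 2 follow.

For property 3, we combine Fourier inversion with a Gaussian change of measure, a device familiar from PAC-Bayesian analysis (Catoni and Giulini 2017). Let $\pi$ be the standard Gaussian measure on $\mathbb R^d$, let $\bar g=g/\kappa$, and set

$$h_z(\xi)=e^{i\langle\bar g(\xi),z\rangle+\|\bar g(\xi)\|^2/2},\qquad\rho_y(z)=e^{\langle y,z\rangle-\|y\|^2/2}.$$

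Then $|h_z|\le\sqrt e$, and Gaussian integration gives

$$e^{i\langle\bar g,y\rangle}=\int h_z\,\rho_y(z)\,\pi(dz),\qquad\|\rho_y\|_{L^{p/(p-1)}(\pi)}=e^{\|y\|^2/(2(p-1))}.$$

For $\omega\in\mathbb R$, take $y=\omega\kappa(x-x^*)$ and $p=u+\omega^2\kappa^2$, so that $\|y\|^2\le p-1$. Hölder's inequality yields

$$W_\omega:=\sup_{x\in\mathbb X}\big|\nu e^{i\omega\langle g,x-x^*\rangle}\big|\le\sqrt e\,\Big(\int|\nu h_z|^p\,\pi(dz)\Big)^{1/p}.$$

Apply Fubini's theorem, and then Lemma 1 to the real and imaginary parts of $h_z$. This gives

$$\|W_\omega\|_u\le\|W_\omega\|_p\le CB(p/K)\le C(1+|\omega|)B\big((u+\kappa^2)/K\big).$$

Since $\psi+2$ is smooth and compactly supported, it equals $\int\widetilde\psi(\omega)e^{i\omega s}d\omega$ for a function with $\int(1+|\omega|)|\widetilde\psi(\omega)|\,d\omega\le C$. Minkowski's inequality, together with Lemma 1 for $\ell(x^*;\cdot)$, proves property 3.

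**Case $d<\kappa^2$.** Here we use a secant in place of a tangent. Work in the affine hull of $\mathbb X_t$, of dimension $n\le d$. If $n=0$, take $\underline\ell=\ell$.

Otherwise, a classical averaging argument (Stein 1956) finds a large symmetric subset. The function $z\mapsto\operatorname{vol}(\mathbb X_t\cap(2z-\mathbb X_t))$ vanishes outside $\mathbb X_t$ and has integral $2^{-n}\operatorname{vol}(\mathbb X_t)^2$. Hence, for some $z\in\mathbb X_t$, the symmetric convex body

$$U=(\mathbb X_t-z)\cap(z-\mathbb X_t)$$

has volume at least $2^{-n}\operatorname{vol}(\mathbb X_t)$. Let $\|\cdot\|_U$ be the norm with unit ball $U$.

Since $\operatorname{vol}(\mathbb X_t+\frac s2U)\le(1+\frac s2)^n\operatorname{vol}(\mathbb X_t)$, volume comparison gives $s$-nets of $\mathbb X_t$ in this norm with at most $(6/s)^d$ points, for $s\le1$.

Put $\theta=1/128$ and $x^\circ=(1-\theta)x^*+\theta z$. Then $F(x^\circ)\le J^*+\theta t$ and $x^\circ+\theta U\subset\mathbb X_t$. Define

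$$\underline\ell(x;\xi)=2\ell\Big(\frac{x+x^\circ}2;\xi\Big)-\ell(x^\circ;\xi).$$

Convexity gives $0\le\ell-\underline\ell\le4$, and this difference is $2\kappa$-Lipschitz. Also $\mathbb P\underline\ell(x)\ge2J^*-F(x^\circ)$. Properties 1 and 2 follow.

Every midpoint $y=(x+x^\circ)/2$ satisfies $y+\frac\theta2U\subset\mathbb X_t$. Given two distinct midpoints $y,y'$, extend the segment beyond $y'$ by $U$-length $\theta/2$, reaching a point $y''\in\mathbb X_t$. Convexity gives

$$\frac{\ell(y';\xi)-\ell(y;\xi)}{\|y'-y\|_U}\le\frac{\ell(y'';\xi)-\ell(y';\xi)}{\theta/2}\le\frac4\theta.$$

Thus $\underline\ell$ is $512$-Lipschitz in $\|\cdot\|_U$, regardless of $\kappa$.

For $j\ge0$, take $2^{-j}$-nets in this norm, of log-cardinality at most $(j+2)d$. Link each point at level $j\ge1$ to a nearest point at level $j-1$. The corresponding increments of $\underline\ell$ are bounded by $C2^{-j}$, and $|\underline\ell|\le3$ at level $0$. Applying (7) at each level and using continuity,

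$$\Big\|\sup_{x\in\mathbb X_t}|\nu\underline\ell(x)|\Big\|_u\le C\sum_{j\ge0}2^{-j}B\Big(\frac{u+(j+2)d}K\Big)\le CB\Big(\frac{u+d}K\Big).\qquad∎$$

### Proof of Theorem 1

Let $\epsilon=\varepsilon_K(\beta)+\delta$, and note that $A((u+d_1)/K)\le\epsilon$. For a deterministic $t>0$ chosen below, take $\underline\ell$ from Lemma 4 and put $D=\ell-\underline\ell$.

We use Lemma 3, and apply $\Pr(|Z|>e\|Z\|_u)\le e^{-u}$ to the estimates of Lemmas 1 and 4. With probability at least $1-3e^{-u}\ge1-\beta$, all $x\in\mathbb X_t$ satisfy

$$\mathbb PD(x)\le64\widehat{\mathbb P}D(x)+C\epsilon,\qquad|\nu\underline\ell(x)|\le C\epsilon,\qquad|\nu\ell(x^*)|\le C\epsilon.$$

Property 2 implies $\mathbb P\underline\ell(x)-J^*\le64(\mathbb P\underline\ell(x)-J^*)+t/2$. Adding this to the first inequality, we find a universal $C_1$, independent of $t$, such that

$$F(x)-J^*\le64\big(\widehat F(x)-J^*\big)+t/2+C_1\epsilon\qquad(x\in\mathbb X_t)\tag{9}$$

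and $\widehat F(x^*)+\delta\le J^*+C_1\epsilon$. Choose $t=140C_1\epsilon$.

The convex set $\mathbb Y=\{x\in\mathbb X:\widehat F(x)\le\widehat F(x^*)+\delta\}$ contains $x^*$ and all $\delta$-solutions. By (9), every $x\in\mathbb Y\cap\mathbb X_t$ satisfies $F(x)-J^*\le135C_1\epsilon<t$.

If $\mathbb Y$ had a point outside $\mathbb X_t$, the segment joining it to $x^*$ would contain a point of $\mathbb Y$ with $F=J^*+t$. This is impossible, so $\mathbb Y\subset\mathbb X_t$.

Finally, (9) at an exact solution gives $\widehat J_K^*\ge J^*-t$, while $\widehat J_K^*\le\widehat F(x^*)\le J^*+t$. Every $\delta$-solution therefore satisfies $F(x)\le J^*+t\le\widehat J_K^*+2t$. ∎

### Proof of Theorem 2

It suffices to construct one instance for each of the three terms and use the instance for the largest. By rescaling, an instance only needs to satisfy $|\ell|\le1$ and have Lipschitz constant times diameter at most $\kappa$.

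The first two instances use process (3), with $N_k$ distributed as $N\wedge K$. They have the required profile, and the sample involves fewer than $2K$ innovations. For $s\ge1/K$, replacing $N$ by $N\wedge K$ changes neither $A(s)$ nor $B(s)$.

**The term $A(d_1/K)$.** The loss builds on the spherical-code construction of Feldman (2016). To make the solution unique, we use a one-coordinate version of the link function of Burla and Livni (2026). Let

$$n=\min\big\{K,\lfloor(d-2)\log_2(2\sqrt\kappa)\rfloor\big\}\ge1.$$

Then $n\ge\min\{K,d_1/9\}$, so $A(n/K)\ge A(d_1/K)/9$.

By volume comparison, the unit ball of $\mathbb R^{d-2}$ contains $2^n$ points at mutual distance at least $1/(2\sqrt\kappa)$. Lift them to the upper unit hemisphere in $\mathbb R^{d-1}$. This gives unit vectors $w_T$, indexed by $T\subset\{1,\dots,n\}$, with

$$\langle w_T,w_{T'}\rangle\le1-\frac1{8\kappa}\qquad(T\ne T').$$

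Let an innovation equal each of $1,\dots,n$ with probability $1/(8K)$, and equal $0$ otherwise. Let $I(\xi)$ be the set of nonzero letters in the word $\xi$, and put $S=\bigcup_{k=1}^KI(\xi_k)$. For $z$ in the unit ball of $\mathbb R^{d-1}$, define

$$f(z;\xi)=\max\Big(\{0\}\cup\big\{1-8\kappa(1-\langle w_T,z\rangle):T\not\supset I(\xi)\big\}\Big).$$

This function is convex and $8\kappa$-Lipschitz, with values in $[0,1]$. Moreover, $f(w_T;\xi)=\mathbf 1\{I(\xi)\not\subset T\}$. In particular, $\widehat{\mathbb P}f(w_S)=0$.

Since $\mathbb E|S|\le n/4$, we have $|S|\le n/2$ with probability at least $1/2$. On that event, a fresh innovation is a nonzero letter outside $S$ with probability at least $n/(16K)$. Therefore

$$\mathbb Pf(w_S)\ge\mathbb E\big[1-e^{-(N\wedge K)n/(16K)}\big]\ge\frac1{32}A(n/K).\tag{10}$$

We now force SAA to select $w_S$. Put

$$v(\xi)=\sum_{i\in I(\xi)}(K+1)^{-i}\in[0,1],\qquad\widehat v=\widehat{\mathbb P}v.$$

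The digits of $K\widehat v$ in base $K+1$ count the samples containing each letter. Hence $S=S(\widehat v)$ is a function of $\widehat v$. Let $\mathcal V$ be the finite set of possible values of $\widehat v$. Choose $\gamma>0$ with $2\gamma\le(s-s')^2$ for all distinct $s,s'\in\mathcal V$. For $y\in[0,1]$, define the convex function

$$h(z,y;\xi)=y^2-4v(\xi)y+\max_{s\in\mathcal V}\big\{2sy-s^2-\gamma\langle w_{S(s)},z\rangle\big\}.$$

Taking $s=\widehat v$ shows that

$$\widehat{\mathbb P}h(z,y)\ge(y-\widehat v)^2-2\widehat v^2-\gamma\langle w_S,z\rangle.$$

By the choice of $\gamma$, equality holds at $(w_S,\widehat v)$. That point is the unique minimizer of the right side, and hence of $\widehat{\mathbb P}h$.

Let $\mathbb X$ be the product of the unit ball and $[0,1]$, which has diameter $\sqrt5$. Set $\ell=(f+\alpha h)/20$. For small $\alpha>0$, this loss meets the boundedness and Lipschitz requirements, because $8\sqrt5<20$. Its unique SAA solution is $\widehat x=(w_S,\widehat v)$. On the event in (10), and for small enough $\alpha$,

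$$F(\widehat x)-\widehat J_K^*\ge\frac1{20}\Big(\frac{A(n/K)}{32}-2\alpha\sup|h|\Big)\ge cA(d_1/K).$$

**The term $B(u/K)$.** Let the innovations be Gaussian with variance $1$ and mean $\theta=\frac15\sqrt{u/K}$. Let $\ell(x;\xi)$ be the sign of the sum of the entries of $\xi$, independently of $x$. With $\Phi$ the standard normal distribution function,

$$F(x)=\mathbb E\big[2\Phi(\theta\sqrt{N\wedge K})-1\big]\ge\tfrac23\,\mathbb E\min\{1,\theta\sqrt{N\wedge K}\}\ge\tfrac2{15}B(u/K).$$

The laws of the sample under means $\theta$ and $-\theta$ have Kullback–Leibler divergence at most $4K\theta^2$. The Bretagnolle–Huber inequality states that $P(H)+P'(H^c)\ge\frac12e^{-{\rm KL}(P\|P')}$ for any two laws and any event $H$. Apply it to $H=\{\widehat J_K^*\le0\}$. By symmetry, $\Pr_{-\theta}(H^c)\le\Pr_\theta(H)$, so

$$\Pr\nolimits_\theta\{\widehat J_K^*\le0\}\ge\tfrac14e^{-4u/25}>8e^{-u}=\beta.$$

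The strict inequality uses $u\ge\log64$. On $H$, the out-of-sample gap is at least $\frac2{15}B(u/K)$.

**The term $B_*(d_2/K)$.** Let $m$ be the smallest maximizer in the definition of $B_*(d_2/K)$, and put $q=q_{m-1}$. Then $m\le K$. Also $q\sqrt m\ge1$, since otherwise the index $1$ would be a smaller maximizer. In particular, $qm\ge1$.

Put $M=\lfloor K/m\rfloor$ and $n=\min\{\lfloor d_2\rfloor,M\}$. Then

$$B_*(d_2/K)\le q\sqrt{2mn/K}\le\sqrt{2n}\,B(1/K).\tag{11}$$

If $n<288$, the preceding instance suffices. Assume $n\ge288$.

Divide time into blocks of length $m$. For each block $j$, draw $\zeta_j$ independently and uniformly from $\{\pm e_1,\dots,\pm e_n\}$. Each sample in that block equals $\zeta_j$ with probability $q$ and equals $0$ otherwise, using independent coins. All samples have the same law $\mathbb P$. We have $\phi(l)\le2q\le2q_l$ for $l<m$, and $\phi(l)=0$ for $l\ge m$.

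Take $\mathbb X=[-1,1]^n$, embedded in $\mathbb R^d$, and $\ell(x;\xi)=\frac12\langle x,\xi\rangle$. The Lipschitz constant times the diameter is $\sqrt n\le\kappa$. Moreover, $F\equiv0$ and

$$-\widehat J_K^*=\frac W{2K},\qquad W=\sum_{i=1}^n|Z_i|,\qquad Z=\sum_jb_j\zeta_j,$$

where $b_j$ counts the nonzero samples in block $j$.

There are $M$ full blocks and at most one partial block. Since $qm\ge1$, the binomial counts satisfy $\mathbb Eb_j^4\le15(qm)^4$. Using $M\ge n$,

$$\sigma^2:=\mathbb EZ_i^2=\frac1n\sum_j\mathbb Eb_j^2\ge\frac{(qm)^2M}n,\qquad\mathbb EZ_i^4\le3\sigma^4+\frac{30(qm)^4M}n\le33\sigma^4.$$

Hölder's inequality gives $\mathbb E|Z_i|\ge\sigma/6$, so $\mathbb EW\ge n\sigma/6$. Deleting block $j$ changes $W$ by at most $b_j$. The Efron–Stein inequality therefore gives $\operatorname{Var}W\le\sum_j\mathbb Eb_j^2=n\sigma^2$.

By Chebyshev's inequality, $W\ge n\sigma/12$ with probability at least $1-144/n\ge1/2$. On that event, (11) and $M\ge K/(2m)$ give

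$$F(\widehat x)-\widehat J_K^*\ge\frac{qm\sqrt{Mn}}{24K}\ge\frac1{48}B_*(d_2/K).\qquad∎$$

### Proofs of the Corollaries

For Corollary 1, the profile $q_l=\phi(l)/2$ has $\mathbb EN\le\tau$. Jensen's inequality gives $A(s)\le\min\{1,\tau s\}$ and $B(s)\le\min\{1,\sqrt{\tau s}\}$, so Theorem 1 yields the upper bound. For the lower bound, apply Theorem 2 with $N\equiv\lfloor\tau\rfloor$. For this profile $B_*=B$, and both estimates are tight up to a factor of $2$. ∎

For Corollary 2, the condition $\phi(l)\to0$ makes $N$ finite almost surely. By dominated convergence, $\varepsilon_K(K^{-2})\to0$. Theorem 1 and the Borel–Cantelli lemma show that, almost surely, $\widehat J_K^*\to J^*$ and $F(\widehat x)\to J^*$ uniformly over SAA solutions. Compactness of $\mathbb X$ and continuity of $F$ give the statement about distances. ∎
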